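# The Sample Complexity of Learner-aware Teaching: Tight Rates for Unknown Soft Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learner-aware teaching, a teacher demonstrates behavior to an inverse reinforcement learning (IRL) agent that trades imitation off against preferences of its own. The published guarantees for unknown preferences require hard constraints and exact observation of the learner's feature expectations. We remove both requirements and determine, up to logarithmic factors, how many of the learner's trajectories a teacher must observe. With $d$ reward features and an $L^2$ imitation penalty, coming within $\epsilon$ of an informed teacher who conveys the true reward takes $\tilde\Theta(\epsilon^{-4d/(d+1)})$ trajectories. With an $L^1$ penalty it takes $\tilde\Theta(\epsilon^{-(d+1)})$, and we find the exponent for every $L^p$ penalty. Matching the optimal bilevel teacher is impossible in general. For strongly convex learners it takes $\tilde\Theta(\epsilon^{-(d+2-1/d)})$ trajectories under $L^2$ and $\tilde\Theta(\epsilon^{-2d})$ under $L^1$.

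## 1 Introduction

An agent that learns from demonstrations rarely wants only to imitate. A trainee driver may avoid narrow streets, and a robot may spare a worn joint. Tschiatschek et al. [1] modeled such agents by adding convex preference penalties to Maximum Causal Entropy IRL [2]. They showed that demonstrating an optimal policy can then fail badly.

For known preferences, they cast teaching as a bilevel program. For unknown preferences, they analyzed only the limiting learner that projects demonstrations onto a hard constraint set, and they let the teacher observe its feature expectations exactly. This leaves open the case that motivates the model: preferences that are unknown and soft, and a teacher who can only watch the learner act.

That case has a different structure. The discrepancy between a demonstration and the response no longer gives a separating hyperplane for a constraint set. It is also hard to measure, because it can be tiny precisely for the promising demonstrations. We show that the minimax number of observed trajectories is as follows, up to logarithmic factors.

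| Informed teacher to be matched within $\epsilon$ | $L^1$ learner | $L^2$ learner |
|---|---|---|
| Truthful teacher (all convex learners) | $\epsilon^{-(d+1)}$ | $\epsilon^{-4d/(d+1)}$ |
| Optimal bilevel teacher (strongly convex learners) | $\epsilon^{-2d}$ | $\epsilon^{-(d+2-1/d)}$ |

The paper makes four contributions.

I. We reduce both teaching goals to minimizing a convex function whose values the teacher cannot observe (Sections 4 and 5.1).

II. We match the truthful teacher for every convex learner. For $1<p<\infty$, the number of trajectories is polynomial in $d$ and $1/\epsilon$ (Section 5.2).

III. We reach the global optimum of the non-convex bilevel problem of [1], to within $\epsilon$, without knowing the preferences (Section 5.3).

IV. We prove matching lower bounds for all adaptive randomized teachers (Section 6).

## 2 Problem Setting

**Environment.** We work in a finite MDP with states $\mathcal S$, actions $\mathcal A$, discount factor $\gamma$ and reward features $\phi_r:\mathcal S\to[0,1]^d$. We assume $d\ge2$ and put $k=d-1$.

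**Basic definitions.** As in [1], a trajectory is a sequence of states. We multiply all discounted sums by $1-\gamma$, so the feature count $(1-\gamma)\sum_i\gamma^i\phi_r(s_i)$ of a trajectory lies in $[0,1]^d$. Its mean under a policy $\pi$ is $\mu_r(\pi)$, and these means form a polytope $\Omega$. The discounted causal entropy is $H(\pi)\in[0,\log|\mathcal A|]$.

Fix $p\in[1,\infty]$ with dual exponent $q$, and write $|\cdot|$ for the Euclidean norm. The true reward of $y\in\Omega$ is $R(y)=\langle w,y\rangle$, normalized so that $\|w\|_q=1$.

**A learner and a teacher.** The teacher knows the MDP, $w$ and $p$. In each round it demonstrates a policy, and the learner receives that policy's feature expectations $x\in\Omega$, as in [1, Section 5]. The learner responds with a policy whose feature expectations we denote by $y(x)$. The teacher sees only independent trajectories of this policy. Finally the teacher outputs $\hat x\in\Omega$ and is judged by $R(y(\hat x))$. Its cost is the total number of trajectories observed.

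The symbols $\lesssim$ and $\gtrsim$ hide constants depending on $d,p,\gamma$. The symbols $\tilde O$ and $\tilde\Theta$ also hide logarithmic factors.

## 3 Learner Model

The learner has preference features with expectations $\mu_c(\pi)$, convex constraint functions $g_j$, and weights $C_r,C_c>0$. Given $x$, it maximizes

$$U(\pi)-C_r\|\mu_r(\pi)-x\|_p,\qquad U(\pi)=H(\pi)-C_c\big\|\big(g_j(\mu_c(\pi))_+\big)_j\big\|_p. \tag{1}$$

This is the generic learner of [1, Eq. 1], with thresholds absorbed into the $g_j$. As in both instances studied there, the free tolerance on feature mismatch is zero. The soft learner of [1, Section 3.2] is the case of $p=1$ and linear constraints.

Put $f(y)=-C_r^{-1}\max\{U(\pi):\mu_r(\pi)=y\}$ on $\Omega$, and $f=+\infty$ elsewhere. Then

$$y(x)\in\arg\min_y\ f(y)+\|x-y\|_p. \tag{2}$$

We call a learner **convex** if it satisfies (2) for some proper, lower semicontinuous, convex $f$ with domain in $\Omega$, breaking ties by a fixed rule. We call it **$\sigma$-regular** if $f-\frac\sigma2|\cdot|^2$ is also convex. The projection learner of [1, Section 3.1] is convex, with $f$ the indicator of its constraint set.

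**Proposition 1.** *The learner (1) is $\sigma$-regular with $\sigma=4(1-\gamma)^2/(dC_r)$.*

Our teachers use only (2), and they do not know $f$.

## 4 Learner-aware Teaching under Known Preferences

By the optimality condition for (2), each response $y=y(x)$ comes with a vector $\lambda$ such that

$$\lambda\in\partial f(y),\qquad \|\lambda\|_q\le1,\qquad \langle\lambda,x-y\rangle=\|x-y\|_p. \tag{3}$$

Thus the learner maximizes $U(\pi)+C_r\langle\lambda,\mu_r(\pi)\rangle$, and $\lambda$ is the reward it has inferred. For $p=1$, this is the dual description in [1, Section 4.2]. It leads to two benchmarks.

### 4.1 The Truthful Teacher

A truthful teacher makes the learner infer the true reward, at a fraction $1-\delta$ of the largest possible strength. For $\delta\in(0,1]$, define

$$R^\delta=\max\big\{R(z):z\in\arg\min\big(f-(1-\delta)R\big)\big\}.$$

A teacher who knows $f$ attains $R^\delta$ by demonstrating such a $z$, because $f(y)+\|z-y\|_p\ge f(z)+\delta\|z-y\|_p$.

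For the projection learner, $R^\delta$ is the best reward compatible with the constraints, which is the benchmark of [1, Theorem 2]. For the learner (1) and $\delta<1$, every policy that violates no preference has reward at most $R^\delta+\log|\mathcal A|/((1-\delta)C_r)$.

### 4.2 The Optimal Teacher

The value of the bilevel problem of [1, Section 4.2] is

$$R^{\rm opt}=\sup_{x\in\Omega}R(y(x))\ \ge\ R^\delta .$$

Attaining it may require the learner to infer a reward other than the true one.

**Proposition 2.** *For a $\sigma$-regular learner, let $y_\lambda=\arg\min(f-\langle\lambda,\cdot\rangle)$. Then $R^{\rm opt}=R(y_{\lambda^*})$ for some $\lambda^*$ with $\|\lambda^*\|_q=1$.*

## 5 Learner-aware Teaching under Unknown Preferences

Throughout, $\epsilon\in(0,1)$. Define

$$\nu=\begin{cases}\min\{p-1,1\},&p<\infty,\\0,&p=\infty,\end{cases}\qquad\qquad \kappa=\frac{2k}{2+k\nu}.$$

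For $1<p<\infty$ and $r\ne0$, let $J(r)$ be the gradient of $\|\cdot\|_p$ at $r$.

### 5.1 A Convex Surrogate and a Localization Procedure

Each benchmark determines a point $z$, a vector $\lambda^*$ and a tolerance $\tau$.

- For $R^\delta$, let $z$ attain the maximum in its definition, and put $\lambda^*=w$ and $\tau=\delta\epsilon$.
- For $R^{\rm opt}$, take $\lambda^*$ from Proposition 2, and put $z=y_{\lambda^*}$ and $\tau=\sigma\epsilon^2/(2d)$.

In both cases the benchmark equals $R(z)$. On $\mathbb R^d$, define

$$F(x)=\min_y\ f(y)+\|x-y\|_p,\qquad G(x)=F(x)-F(z)-\langle\lambda^*,x-z\rangle .$$

**Lemma 1.** *The function $G$ is convex, is $2$-Lipschitz for $\|\cdot\|_p$, vanishes at $z$, and is nonincreasing along some direction $v\neq0$. For $x\in\Omega$:*

*(a) If $G(x)\le\tau$, then $R(y(x))\ge R(z)-\epsilon$.*

*(b) If $1<p<\infty$ and $r=x-y(x)\ne0$, then $J(r)\in\partial f(y(x))$ and $G(x)\le\langle J(r)-\lambda^*,x-z\rangle$.*

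The teacher never observes values of $G$. It can estimate the direction of the residual $r$, and it can test the reward of a candidate. Our teachers balance these two kinds of measurement.

For example, take $p=2$ and fixed $\delta$. Estimating the direction of a residual of length $\epsilon$ to accuracy $\zeta$ costs about $(\epsilon\zeta)^{-2}$ trajectories. Cutting planes of that accuracy stall when $G\approx\zeta$. We show that about $(\zeta/\epsilon)^{k}$ candidates then suffice, each costing $\epsilon^{-2}$ trajectories to test. Equating the two costs gives $\epsilon^{-4d/(d+1)}$.

**Ellipsoids.** We may assume that $R$ is not constant on $\Omega$. We work in the affine hull of $\Omega$, of dimension $m$. For an ellipsoid $E=c+A\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^m$, put $W(\ell)=\max_{x\in E}\langle\ell,x-c\rangle$. The *test points* of $E$ are the $2m$ points $c\pm Ae_i/(4d)$. We use two classical facts [9, Chapter 3].

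- The smallest ellipsoid $E_0=c+A\mathbb B$ containing $\Omega$ satisfies $c+\frac1mA\mathbb B\subseteq\Omega$.
- If $W(\ell)>0$, then $\{x\in E:\langle\ell,x-c\rangle\le W(\ell)/(2m)\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(20m)}\operatorname{vol}E$. To *cut with $\ell$* is to replace $E$ by that ellipsoid.

**Lemma 2.** *Let the test points of $E$ lie in $\Omega$, and let $\Gamma\ge\tau$. From $\Omega,E,\Gamma,\tau$ alone, one can construct a set $\mathrm{Net}(E,\Gamma)\subseteq\Omega$ of at most $2d(12d^{3/2}\Gamma/\tau)^k$ points with the following property. If $z\in E$ and $G\le\Gamma$ at all test points, then $G\le\tau$ at some point of the set.*

**Probes.** Let $1<p<\infty$ and $0<\zeta\le1$. To *probe* $a\in\Omega$, the teacher demonstrates $a$ and averages the observed feature counts to get $\hat y$. It uses enough trajectories that, with high probability,

$$\|\hat y-y(a)\|_p\le\epsilon\,\big(\zeta/(2pd)\big)^{1/\nu}. \tag{4}$$

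It then records $\hat r_a=a-\hat y$.

**Algorithm 1: Localize$(\bar\lambda,\zeta,\xi)$**, where $\|\bar\lambda\|_q=1$ and $\xi>0$.

Start with $E=E_0$ and an empty list. Run at most $K=\lfloor20d^2\ln(4d^2/\min\{\epsilon,\xi\})\rfloor+1$ iterations of the following steps, then return the list. A cut ends the current iteration.

1. If a test point $a$ lies outside $\Omega$, cut with some $\ell$ such that $\langle\ell,x-a\rangle<0$ on $\Omega$.
2. Probe all test points and add them to the list.
3. If some test point has $\|\hat r_a\|_p\le\epsilon$, cut with $-w$.
4. Put $\ell_a=J(\hat r_a)-\bar\lambda$. If some test point has $W(\ell_a)\ge4d\xi$, cut with $\ell_a$.
5. If $17d\xi>\tau$, add $\mathrm{Net}(E,17d\xi)$ to the list. In either case, stop.

To *select* from a list, the teacher estimates $R(y(x))$ within $\epsilon$ for each listed $x$ and outputs the empirically best one. Put $B=204\,d^{5/2}$.

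### 5.2 An Adaptive Teacher for the Truthful Benchmark: AdAware-True

For $1<p<\infty$, AdAware-True runs Localize$(w,\zeta,2\zeta)$ with $\zeta=\tau^{1-\kappa/k}/(2B)$ and selects from the resulting list. For $p\in\{1,\infty\}$, it selects from $\mathrm{Net}(E_0,2d)$.

**Theorem 1.** *For every convex learner, with probability at least $1-\beta$, AdAware-True outputs $\hat x$ with $R(y(\hat x))\ge R^\delta-5\epsilon$. It observes at most*

$$C\,\epsilon^{-2}(\delta\epsilon)^{-\kappa}\log^2\frac{d}{\delta\epsilon\beta}$$

*trajectories, where $C=(pd)^{O(1/\nu)}$ for $1<p<\infty$ and $C=d^{O(d)}$ otherwise. If $1<p<\infty$ and responses are observed exactly, $O(d^3\log\frac d{\delta\epsilon})$ rounds suffice.*

### 5.3 An Adaptive Teacher for the Bilevel Optimum: AdAware-BiL

This teacher is given a lower bound $\sigma\in(0,1]$ on the learner's regularity. For $p\ne2$, it selects from $\mathrm{Net}(E_0,2d)$.

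For $p=2$, it puts $\zeta=\epsilon^{k/d}$ and $\xi=(4/\sigma+3\sqrt d)\zeta^2$. It runs Localize$(\bar\lambda,\zeta,\xi)$ for every $\bar\lambda$ in a smallest $\zeta$-net of the unit sphere, and selects from the union of the lists. The choice $\xi\approx\zeta^2$ works because errors in $\bar\lambda$ and in the residual direction enter only at second order.

**Theorem 2.** *For every $\sigma$-regular learner, with probability at least $1-\beta$, AdAware-BiL outputs $\hat x$ with $R(y(\hat x))\ge R^{\rm opt}-5\epsilon$. For $p\neq2$, it observes $\tilde O(\sigma^{-k}\epsilon^{-2d})$ trajectories, which is $\tilde O(C_r^{\,k}\epsilon^{-2d})$ for the learner (1) with $C_r\ge1$. For $p=2$ and fixed $\sigma$, it observes $\tilde O(\epsilon^{-(d+2-1/d)})$ trajectories.*

## 6 Lower Bounds

A teacher *matches* a benchmark on a class of learners if, for each learner in the class, it comes within $\epsilon$ of the benchmark with probability at least $2/3$.

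**Theorem 3.** *Let $\epsilon\le\epsilon_0(d,p,\gamma)$. In each case below, there are an MDP, a reward and a class of learners of the form (1) such that the conclusion holds for every teacher observing at most $N$ trajectories.*

*(a) Let $p\in[1,\infty]$ and $\delta\in(0,1]$, with $\delta\ge\epsilon$ if $d=2$. Matching $R^\delta$ requires $N\gtrsim\epsilon^{-2}(\delta\epsilon)^{-\kappa}$, even with a single preference constraint.*

*(b) Let $p\in[1,\infty]$. If $C_r$ is unrestricted, no finite $N$ suffices to match $R^{\rm opt}$.*

*(c) Let $p=1$ and fix any $C_r\ge1$. Matching $R^{\rm opt}$ requires $N\gtrsim C_r^{\,k}\epsilon^{-2d}$, even with at most $4d$ linear constraints.*

*(d) Let $p=2$. Matching $R^{\rm opt}$ for $\frac15$-regular learners requires $N\gtrsim\epsilon^{-(d+2-1/d)}$. For any fixed, sufficiently large $C_r$, it requires $N\gtrsim\epsilon^{-(d+1)}$.*

Theorems 1–3 give the table in Section 1, with $\delta$ fixed in the first row and a small $\sigma$ fixed in the second. For $d\ge3$, Theorem 1 is tight in $\epsilon$ and $\delta$ jointly over the whole range of $\delta$. Part (c) and Theorem 2 settle the problem for the soft learner and bilevel objective of [1], including the dependence on $C_r$.

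## 7 Related Work

The learner model, the bilevel objective and the idea of cutting along the residual come from Tschiatschek et al. [1]. Kamalaruban et al. [3] and Yengera et al. [4] teach learners that update after each demonstration. Zayanov et al. [5] restrict feedback to single trajectories and evaluate their method experimentally. To our knowledge, no earlier work gives sample complexity bounds for teaching under unknown soft preferences.

Our problem is a Stackelberg game with an unknown follower. Roth et al. [6] solve such games when the follower's utility is linear in the leader's action and the leader's objective is concave in the response. Here the teacher cannot set $\lambda$ directly, and the inducible responses need not form a convex set. Rates that deteriorate with the dimension also arise in contract design [7] and in other Stackelberg models [8].

Several of our tools are classical. The function $F$ is the Pasch–Hausdorff envelope of $f$ [15]. Shallow cuts are due to Yudin and Nemirovski (see [9]), and ellipsoid methods with noisy information appear in [10, 11]. The lower bounds use the change-of-measure argument familiar from continuum-armed bandits [13].

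For the projection learner, $F(x)=\|x-y(x)\|_p$ can be estimated directly, so zeroth-order convex optimization [12] gives the exponent $2$. Soft preferences hide the values of $F$, and this is what produces the larger exponents.

## 8 Conclusions and Outlook

We determined the cost of teaching a learner with unknown convex preferences from its trajectories. Conveying the true reward has cost polynomial in $d$ and $1/\epsilon$ exactly when $1<p<\infty$. Finding the best demonstration overall has no such bound for $p=1$ or $p=2$.

Some questions remain. For $p=2$, the bilevel exponent is tight over regular learners, but on the subclass with fixed $C_r$ we only place it in $[d+1,\,d+2-1/d]$. Our lower bounds follow [1] in letting trajectories record states and demonstrations range over $\Omega$. Observing actions, or handpicking lucky trajectories in a stochastic MDP, may change the exponents. We have not addressed running time.

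## References

[1] S. Tschiatschek, A. Ghosh, L. Haug, R. Devidze, A. Singla. Learner-aware teaching: Inverse reinforcement learning with preferences and constraints. NeurIPS, 2019.

[2] B. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy.* PhD thesis, Carnegie Mellon University, 2010.

[3] P. Kamalaruban, R. Devidze, V. Cevher, A. Singla. Interactive teaching algorithms for inverse reinforcement learning. IJCAI, 2019.

[4] G. Yengera, R. Devidze, P. Kamalaruban, A. Singla. Curriculum design for teaching via demonstrations: Theory and applications. NeurIPS, 2021.

[5] R. Zayanov, F. Melo, M. Lopes. Interactively teaching an inverse reinforcement learner with limited feedback. arXiv:2309.09095.

[6] A. Roth, J. Ullman, Z. S. Wu. Watch and learn: Optimizing from revealed preferences feedback. STOC, 2016.

[7] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, M. Jordan. The sample complexity of online contract design. arXiv:2211.05732.

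[8] G. Zhao, B. Zhu, J. Jiao, M. Jordan. Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[10] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. arXiv:1107.1744.

[11] M. Karabag, C. Neary, U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667.

[12] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT, 2015.

[13] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.

[14] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[15] R. T. Rockafellar, R. Wets. *Variational Analysis.* Springer, 1998.

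## A List of Appendices

- Appendix B proves Propositions 1 and 2.
- Appendix C proves Lemmas 1 and 2 and Theorems 1 and 2.
- Appendix D proves Theorem 3.

## B Details for the Learner Model and the Benchmarks (Sections 3 and 4)

**Proof of Proposition 1.** As a function of the occupancy measure, $U$ is continuous and concave, and $\mu_r$ is linear. Hence $f$ is convex and lower semicontinuous.

Mix the occupancy measures of $\pi_0$ and $\pi_1$ with weights $1-t$ and $t$, and let $\pi$ be the resulting policy. Let $K_i$ be the mean of $\mathrm{KL}(\pi_i(\cdot|s)\,\|\,\pi(\cdot|s))$ under the state occupancy of $\pi_i$. Expanding the definitions gives

$$H(\pi)-(1-t)H(\pi_0)-tH(\pi_1)=(1-t)K_0+tK_1 .$$

By the performance difference identity [14], each coordinate of $\mu_r(\pi_i)-\mu_r(\pi)$ equals
$$(1-\gamma)^{-1}\,\mathbb E_{s\sim\pi_i}\sum_a\big(\pi_i(a|s)-\pi(a|s)\big)Q(s,a),$$
where $Q\in[0,1]$ is the normalized action value of $\pi$ for that feature. The inequalities of Pinsker and Jensen give $K_i\ge2(1-\gamma)^2|\mu_r(\pi_i)-\mu_r(\pi)|^2/d$. Therefore

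$$(1-t)K_0+tK_1\ge\tfrac{2(1-\gamma)^2}{d}\,t(1-t)\,|\mu_r(\pi_0)-\mu_r(\pi_1)|^2 .$$

The preference term in $U$ is concave. Taking $\pi_0,\pi_1$ to attain the maxima that define $f$ proves the claim. ∎

**Proof of Proposition 2.** By (3), every response is some $y_\lambda$ with $\|\lambda\|_q\le1$. Conversely, demonstrating such a $y_\lambda$ produces the response $y_\lambda$, since

$$f(y)+\|y-y_\lambda\|_p\ge f(y_\lambda)+\tfrac\sigma2|y-y_\lambda|^2 .$$

The map $\lambda\mapsto y_\lambda$ is continuous, so $R(y_\lambda)$ attains its maximum on the unit ball of $\|\cdot\|_q$. Monotonicity of $\partial f$ gives $\langle tw,\,y_{\lambda+tw}-y_\lambda\rangle\ge0$. A maximizer can therefore be moved along $w$ to the unit sphere. ∎

## C Details for Teaching under Unknown Preferences (Section 5)

### C.1 Proof of Lemma 1

The function $F$ is convex and $1$-Lipschitz for $\|\cdot\|_p$, which gives the first claims. If $\|v\|_p=\langle\lambda^*,v\rangle=1$, then $G(x+tv)\le G(x)$ for all $t\ge0$.

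(a) Let $y=y(x)$. Since $F(z)\le f(z)$ and $\|x-y\|_p\ge\langle\lambda^*,x-y\rangle$,

$$G(x)\ge f(y)-f(z)-\langle\lambda^*,y-z\rangle .$$

For the truthful benchmark, the right side is at least $\delta(R(z)-R(y))$. For the optimal benchmark, it is at least $\frac\sigma2|y-z|^2\ge\frac\sigma{2d}(R(z)-R(y))^2$. Both cases give (a).

(b) The vector $\lambda$ in (3) equals $J(r)$. For every $y'$,

$$f(y')+\|z-y'\|_p\ge f(y)+\langle\lambda,y'-y\rangle+\langle\lambda,z-y'\rangle=F(x)+\langle\lambda,z-x\rangle .$$

Hence $F(x)-F(z)\le\langle J(r),x-z\rangle$. ∎

### C.2 Proof of Lemma 2

Use affine coordinates in which $E$ is the unit ball centered at $0$. Put $\alpha=\tau/\Gamma$ and $\rho=\alpha/(4d^{3/2})$. Define

$$S=\begin{cases}E\cap\Omega,&m<d,\\(1-\alpha)\,\partial(E\cap\Omega),&m=d.\end{cases}$$

Let $\mathrm{Net}(E,\Gamma)$ be a smallest $\rho$-net of $S$ consisting of points of $S$.

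*Size.* If $m<d$, the usual volume bound gives at most $(3/\rho)^k$ points. If $m=d$, then $S$ is a point or the boundary of a convex body inside the unit ball. Nearest-point projection onto that body is $1$-Lipschitz and maps the unit sphere onto $S$. It therefore suffices to cover the sphere. A maximal $\rho$-separated subset of the sphere has at most

$$\frac{(1+\rho/2)^d-(1-\rho/2)^d}{(\rho/2)^d}\le2d\,(3/\rho)^k$$

points, which is the claimed bound.

*Correctness.* If $m<d$, put $z'=z$. If $m=d$, move $z$ along $v$ until it reaches a point $z'\in\partial(E\cap\Omega)$. In both cases $G(z')\le0$ and $(1-\alpha)z'\in S$.

Some net point has the form $(1-\alpha)z'+\alpha x'$ with $|x'|\le1/(4d^{3/2})$. Such an $x'$ lies in the convex hull of the test points, so $G(x')\le\Gamma$. By convexity, $G\le\alpha\Gamma=\tau$ at that net point. ∎

### C.3 Analysis of Localize

**Probes.** By Hoeffding's inequality, (4) holds with probability at least $1-\beta'$ after

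$$O\big(d^2\epsilon^{-2}(2pd/\zeta)^{2/\nu}\log(d/\beta')\big) \tag{5}$$

trajectories. Assume (4), and put $r_a=a-y(a)$. If $\|\hat r_a\|_p\le\epsilon$, then $\|r_a\|_p\le2\epsilon$.

Otherwise $r_a\ne0$, and the $\|\cdot\|_p$-normalizations of $r_a$ and $\hat r_a$ differ by at most $2(\zeta/(2pd))^{1/\nu}$ in each coordinate. On unit vectors, $J$ acts coordinatewise by $t\mapsto\operatorname{sign}(t)|t|^{p-1}$. This map is $\nu$-Hölder on $[-1,1]$, with constant $2^{1-\nu}$ for $p\le2$ and $p-1$ for $p\ge2$. Consequently,

$$\|J(\hat r_a)-J(r_a)\|_1\le\zeta. \tag{6}$$

Call $x\in\Omega$ *good* if $R(y(x))\ge R(z)-3\epsilon$.

**Lemma 3.** *Localize makes at most $2dK$ probes and lists at most $2dK+2d(B\xi/\tau)^k$ points. Suppose that every probe satisfies (4), and that every probed $a$ with $\|\hat r_a\|_p>\epsilon$ and $G(a)>0$ satisfies*

$$G(a)\le2\langle\ell_a,a-z\rangle+\xi. \tag{7}$$

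*Then the list contains a good point.*

*Proof.* The counts follow from Lemma 2. For the last claim, assume that no probed point is good. By Lemma 1(a), $G>\tau$ at all probed points.

Put $\eta=\min\{\epsilon,\xi\}/(4d)$ and $Z=z+\eta(\Omega-z)$. We show that $Z\subseteq E$ throughout. Each test point satisfies $\langle\ell,a-c\rangle\le W(\ell)/(4d)$. So it suffices to show, for the test point $a$ that triggers a cut with $\ell$, that

$$\langle\ell,x-a\rangle\le W(\ell)/(4d)\qquad\text{for all }x\in Z.$$

We use $\|x-z\|_\infty\le\eta$, $\|w\|_1\le d$ and $\|\ell_a\|_1\le2d$.

- In step 1, the left side is negative because $Z\subseteq\Omega$.
- In step 3, $R(a)\le R(y(a))+2\epsilon<R(z)-\epsilon\le R(x)$, so the left side is again negative.
- In step 4, (7) gives $\langle\ell_a,z-a\rangle\le\xi/2$. Also $\langle\ell_a,x-z\rangle\le2d\eta\le\xi/2$. The sum is at most $\xi\le W(\ell_a)/(4d)$.

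After $K$ cuts we would have
$$\operatorname{vol}E\le e^{-K/(20m)}d^m\operatorname{vol}\Omega<\eta^m\operatorname{vol}\Omega=\operatorname{vol}Z,$$
which is impossible. Hence step 5 is reached.

At that moment $z\in E$, and (7) gives $G(a)\le4W(\ell_a)+\xi\le17d\xi$ at every test point. In particular $17d\xi>\tau$, so the net is added. It contains a good point by Lemma 2 and Lemma 1(a). ∎

**Selection.** Selecting from $M$ points costs $O(Md^2\epsilon^{-2}\log(M/\beta))$ trajectories, with failure probability at most $\beta/2$. If the list contains a good point, the output has reward at least $R(z)-5\epsilon$. We divide the remaining failure probability $\beta/2$ among the probes.

### C.4 Proof of Theorem 1

Let $1<p<\infty$. Lemma 1(b), inequality (6) and $\|a-z\|_\infty\le1$ give

$$G(a)\le\langle\ell_a,a-z\rangle+\zeta .$$

When $G(a)>0$, doubling the right side yields (7) with $\xi=2\zeta$. Lemma 3 therefore applies.

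For the chosen $\zeta$, we have $K=O(d^2\log(d/\tau))$ and $(B\xi/\tau)^k=\tau^{-\kappa}$. Since $\frac2\nu(1-\frac\kappa k)=\kappa$, we also have $\zeta^{-2/\nu}=(2B)^{2/\nu}\tau^{-\kappa}$. Adding the cost (5) of at most $2dK$ probes to the cost of selection gives the stated bound.

With exact feedback, (7) holds for every $\xi>0$. Taking $\xi=\tau/(17d)$ adds no net, so $2dK=O(d^3\log(d/\tau))$ rounds suffice.

Now let $p\in\{1,\infty\}$, so that $\kappa=k$. The test points of $E_0$ lie in $\Omega$, and $G\le2d$ on $\Omega$. By Lemma 2, $\mathrm{Net}(E_0,2d)$ has at most $d^{O(d)}\tau^{-k}$ points and contains a good one. ∎

### C.5 Proof of Theorem 2

For $p\ne2$, the preceding paragraph applies with $\tau=\sigma\epsilon^2/(2d)$ and gives the cost $\tilde O(\epsilon^{-2}\tau^{-k})$. Proposition 1 converts this into the bound in terms of $C_r$.

For $p=2$, consider a run with $|\bar\lambda-\lambda^*|\le\zeta$. We verify (7) for this run. Take a probed $a$ with $|\hat r_a|>\epsilon$, and write

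$$y=y(a),\quad r=a-y,\quad\lambda=r/|r|,\quad\hat\lambda=J(\hat r_a),\quad\Delta=\lambda-\lambda^*,\quad e=\ell_a-\Delta .$$

By (6), $|\hat\lambda-\lambda|\le\zeta$ and $|e|\le2\zeta$. The vectors $\lambda\in\partial f(y)$ and $\lambda^*\in\partial f(z)$ have unit length, so strong convexity gives

$$I:=\langle\Delta,a-z\rangle=\langle\Delta,y-z\rangle+|r|\langle\Delta,\lambda\rangle\ \ge\ \sigma|y-z|^2+\tfrac12|r||\Delta|^2 .$$

We split the error $\langle e,a-z\rangle$ in the same way. First,

$$\langle e,y-z\rangle\ge-2\zeta|y-z|\ge-\tfrac\sigma2|y-z|^2-2\zeta^2/\sigma .$$

Second, since $\hat\lambda$ and $\bar\lambda$ also have unit length,

$$\langle e,\lambda\rangle=-\tfrac12|\hat\lambda-\lambda|^2+\tfrac12|\lambda^*-\bar\lambda|^2+\langle\lambda^*-\bar\lambda,\Delta\rangle\ \ge\ -\tfrac32\zeta^2-\tfrac14|\Delta|^2 .$$

As $|r|\le\sqrt d$, these bounds give $\langle e,a-z\rangle\ge-I/2-\xi/2$. Hence $\langle\ell_a,a-z\rangle\ge I/2-\xi/2$. Lemma 1(b) gives $G(a)\le I$, which proves (7). This run therefore lists a good point.

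There are $\lesssim\zeta^{-k}$ runs. By (5) and Lemma 3, the total cost is

$$\tilde O\Big(\zeta^{-k}\,\epsilon^{-2}\big(\zeta^{-2}+(\zeta/\epsilon)^{2k}\big)\Big).$$

For $\zeta=\epsilon^{k/d}$, both terms in the inner bracket equal $\epsilon^{-2k/d}$. The total exponent is $2+k(k+2)/d=d+2-1/d$. ∎

## D Details for the Lower Bounds (Section 6)

### D.1 The Environment and a Testing Lemma

Let $\mathcal C=[\frac\gamma{4d},\frac{3\gamma}{4d}]^d$. Every polytope $\Omega\subseteq\mathcal C$ arises from the following MDP.

The start state has zero features. There are absorbing states $0,1,\dots,d$ with features $0,e_1,\dots,e_d$. The actions are the vertices $a$ of $\Omega$. From the start state, action $a$ leads to state $i\ge1$ with probability $a_i/\gamma$, and otherwise to state $0$.

The law $Q_y$ of a trajectory depends only on $y=\mu_r(\pi)$. Each of its $d+1$ outcomes has probability at least $1/(4d)$. Bounding KL divergence by $\chi^2$ gives $\mathrm{KL}(Q_y\|Q_{y'})\lesssim|y-y'|^2$.

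From now on, we translate coordinates so that $\mathcal C$ is centered at $0$. This shifts all rewards by a constant. We put $h=4\epsilon$.

**Realizing a convex function.** Given a convex $f_\omega:\mathbb R^d\to\mathbb R$, take the learner (1) with $\mu_c=\mu_r$, $C_c=C_r$ and the single constraint $g_1=f_\omega-\min_\Omega f_\omega$. On $\Omega$, its $f$ equals $f_\omega$ plus a convex function of oscillation at most $\iota=\log|\mathcal A|/C_r$. Thus exact minimizers for $f$ are $\iota$-approximate minimizers for $f_\omega$. By increasing $C_r$, we can make $\iota$ as small as we wish.

**Lemma 4.** *Let the learner depend on a random parameter $\omega$, and let $y_0:\Omega\to\Omega$ be a fixed map. Suppose that for every $x\in\Omega$:*

- *with probability at least $5/6$, $R(y_\omega(x))$ is more than $\epsilon$ below the benchmark;*
- *$\mathbb E_\omega|y_\omega(x)-y_0(x)|^2\le V$.*

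*Then matching the benchmark requires $N\gtrsim1/V$.*

*Proof.* Let $\mathbb P_\omega$ and $\mathbb P_0$ be the laws of the interaction when the responses are $y_\omega$ and $y_0$, respectively. Let $x_i$ be the demonstration behind the $i$-th trajectory. By the chain rule,

$$\mathbb E_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)=\mathbb E_0\sum_{i\le N}\mathbb E_\omega\mathrm{KL}\big(Q_{y_0(x_i)}\|Q_{y_\omega(x_i)}\big)\lesssim NV .$$

Averaged over $\omega$, the output succeeds for learner $\omega$ with probability at most $1/6$ under $\mathbb P_0$ and at least $2/3$ under $\mathbb P_\omega$. The mean total variation distance is therefore at least $1/2$. Pinsker's inequality gives $NV\gtrsim1$. ∎

### D.2 Proof of Theorem 3(a) and (b)

**Geometry.** For $p\le2$, take $v=w=e_d$. For $p>2$, take $v=d^{-1/p}\mathbf 1$ and $w=d^{-1/q}\mathbf 1$. Then $\|v\|_p=\langle w,v\rangle=1$, and there is $c_1>0$ such that

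$$\|v+u\|_p\ge1+c_1\psi(|u|)\quad\text{for all }u\in w^\perp,\qquad\text{where }\psi(a)=\min\{a^{1+\nu},a\}.$$

For small $u$, this follows from $\|v+u\|_p^p=1+\|u\|_p^p$ if $p\le2$, from a second-order expansion if $2<p<\infty$, and from $\max_iu_i\gtrsim|u|$ if $p=\infty$. Convexity extends it to all $u$. The triangle inequality then gives, for $|t|\le h$,

$$\|tv+u\|_p-|t|\ge c_1h\,\psi(|u|/h). \tag{8}$$

**Construction.** Write $(u,t)$ for $u+tv$, so that the reward is $t$. Let $\Omega=\mathcal D\times[0,h]$, where $\mathcal D\subset w^\perp$ is a fixed small $k$-dimensional cube centered at $0$. Draw $\omega$ uniformly from $\mathcal D$. Put $a_0=(\delta h)^{\kappa/2}$ and $\zeta=c_1a_0^\nu/2$, and realize

$$f_\omega(u,t)=\max\big\{(1+\delta)t+\zeta|u-\omega|,\ \ (1-2\delta)t+3\delta h\big\}$$

with $\iota<\min\{\zeta ha_0,\ \delta ha_0,\ \delta\epsilon\}$.

**The benchmark.** We have $f_\omega-(1-\delta)t\ge3\delta h-\delta t$, with equality at $(\omega,h)$. Every $\iota$-approximate minimizer therefore has $t\ge h-\iota/\delta$. Hence $R^\delta\ge3\epsilon$.

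**The responses.** Let $(u,t)$ be the response to $x=(u_0,t_0)$, and put $a=|u-u_0|/h$. Comparing the response with $(u_0,t)$ and using (8) gives

$$c_1h\,\psi(a)\le\zeta ha+\iota .$$

If $a\ge a_0$, then $c_1\psi(a)\ge2\zeta a$, so $\zeta ha_0\le\iota$. This is false, so $|u-u_0|<ha_0$.

Now suppose that $|u_0-\omega|\ge\rho:=3\delta h/\zeta+ha_0$. Then $\zeta|u-\omega|\ge3\delta h$, so $f_\omega(u,t)=f_\omega(u,0)+(1+\delta)t$. Comparing the response with $(u,0)$ gives $\delta t\le\iota$. Thus $t\le\min\{\epsilon,ha_0\}$, and $x$ misses the benchmark by more than $\epsilon$.

**Conclusion.** Put $y_0(x)=(u_0,0)$. The event $|u_0-\omega|<\rho$ has probability $\lesssim\rho^k$. On this event $|y_\omega(x)-y_0(x)|\lesssim h$, and off it $|y_\omega(x)-y_0(x)|\lesssim ha_0$.

Since $k(1-\kappa\nu/2)=\kappa$, we have $(\delta h/\zeta)^k\lesssim(\delta h)^\kappa=a_0^2$. For small $\epsilon$, Lemma 4 therefore applies with

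$$V\lesssim h^2\big(a_0^2+(ha_0)^k\big).$$

If $k\ge2$, then $(ha_0)^k\le a_0^2$. If $k=1$ and $\delta\ge\epsilon$, then $\kappa\le1$ gives $h\le2a_0$. In both cases $V\lesssim h^2(\delta h)^\kappa$, which proves (a).

For every $k\ge1$, the bound on $V$ tends to $0$ as $\delta\to0$, while the MDP stays fixed. Since $R^{\rm opt}\ge R^\delta$, this proves (b). ∎

### D.3 Proof of Theorem 3(c)

Take $\Omega=\mathcal C$ and $w=e_d$, and write $y=(u,t)\in\mathbb R^k\times\mathbb R$. Among distributions on the vertices of a cube with a given mean, the product distribution has the largest entropy. So entropy contributes $C_r^{-1}\sum_i\varphi(y_i)$ to $f$, up to a constant, where $\varphi$ is even, convex, and smooth near $0$.

Fix $L\ge1$ and $b\le\min\{\frac\gamma{8d},\frac1{4L}\}$, depending only on $d$ and $\gamma$, such that $\varphi''\le L$ on $[-b,b]$. Put

$$\mathcal B=[-b,b]^k\times[0,h],\qquad\vartheta=Lh/C_r .$$

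For small $\epsilon$, we have $h\le b$ and $\vartheta\le1/4$. Draw $\omega$ uniformly from $[-b/2,b/2]^k$. Let the preferences contribute the following to $f$:

$$(1-2\vartheta)t_++\sum_{i\le k}\sum_{\pm}\Big(\pm\tfrac14(u_i-\omega_i)+3\vartheta(t-h)\Big)_++M\operatorname{dist}_1(y,\mathcal B).$$

This is a sum of at most $4d$ terms $\ell_j(y)_+$ with $\ell_j$ affine. For large $\Lambda$, it is realized by the preference features $\frac12+\ell_j(\phi_r)/\Lambda\in[0,1]$, thresholds $\frac12$, and $C_c=\Lambda C_r$.

Apart from the distance term, the learner's objective is convex with bounded subgradients on $\mathcal B$. So for large $M$, every response lies in $\mathcal B$. Let $x'=(u_0,t_0)$ be the coordinatewise clipping of $x$ to $\mathcal B$. For $y\in\mathcal B$,

$$\|x-y\|_1=\|x-x'\|_1+\|x'-y\|_1 .$$

On $\mathcal B$, the function $f$ is $\frac12$-Lipschitz in each $u_i$. Hence the response has $u=u_0$. Its height is determined in the two cases we need.

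- If $x=(\omega,h)$, the slope of $f(u_0,\cdot)$ on $(0,h)$ is at most $1-\vartheta$. So $t=h$, and $R^{\rm opt}=h$.
- If $\|u_0-\omega\|_\infty\ge12\vartheta h$, one term of the double sum is active throughout $(0,h)$. The slope is then at least $1+\vartheta$, so $t=0$.

Lemma 4 applies with $y_0(x)=(u_0,0)$ and $V\lesssim h^2(\vartheta h)^k\lesssim C_r^{-k}\epsilon^{2d}$. ∎

### D.4 Proof of Theorem 3(d)

**Construction.** Keep $w$, $b$, $\mathcal B$ and $\omega$ from D.3, and take $\Omega=\mathcal B$ and $\zeta=h^{k/d}$. Note that $\zeta^2\le h\le\zeta$. For $y=(u,t)$, define

$$o=(0,-1),\qquad Py=\frac u{1+t},\qquad n=\frac{y-o}{|y-o|},\qquad\theta=\frac{(\omega,1)}{|(\omega,1)|}.$$

Let $D(y)$ be the distance from $y$ to the line $o+\mathbb R\theta$. Subscripts $u$ and $t$ denote the horizontal and vertical parts of a vector. On $\mathcal B$ we have $1\le|y-o|\le2$ and $|n_u|\le1/4$. The quantities $|Py-\omega|$, $|n-\theta|$ and $D(y)$ are comparable up to absolute constants.

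Put

$$f_1=|y-o|,\qquad f_2=\langle\theta,y-o\rangle+\zeta D(y),\qquad f_3=\langle\theta,y-o\rangle+4h(h-t),$$

$$f_\omega=t^2+\tfrac12f_1+\tfrac12\max\{f_1,f_2,f_3\}.$$

The second derivative of $t^2+\frac12f_1$ along a unit vector $e$ is at least

$$2e_t^2+\tfrac14\big(1-\langle n,e\rangle^2\big)\ge2e_t^2+\tfrac14\big(\tfrac78-2e_t^2\big)\ge\tfrac15 .$$

So $f_\omega$ is $\frac15$-strongly convex on $\mathcal B$, and its realization is $\frac15$-regular. The realized responses lie within $\sqrt{10\iota}$ of the responses for $f_\omega$. Since $\iota$ is arbitrarily small, it suffices to analyze the latter.

**The benchmark.** At $z=((1+h)\omega,h)$, the three functions $f_i$ agree. The gradient of $t^2+\frac12f_1+\frac12f_3$ there is the unit vector $\theta$. Hence $\theta\in\partial f_\omega(z)$, so $y_\omega(z)=z$ and $R^{\rm opt}=h$.

**The optimality condition.** Let $y=(u,t)$ be the response to $x=(u_0,t_0)$. The vector in (3) has the form

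$$\lambda=n+\Delta+2te_d+\mathsf m .$$

Here $\mathsf m$ is an outer normal of $\mathcal B$ at $y$, and $n+2\Delta$ is a convex combination of subgradients of those $f_i$ that attain the maximum. We examine the three functions in turn.

- The gradient of $f_1$ is $n$.
- A subgradient $a$ of $f_2$ satisfies $|a-\theta|\le\zeta$, $|a|^2\le1+\zeta^2$ and $\langle a,y-o\rangle=f_2(y)$. If $f_2\ge f_1$, then $\langle a,n\rangle\ge1$. This gives $|a-n|\le\zeta$ and $|n-\theta|\le2\zeta$.
- If $f_3\ge f_2$, then $D(y)\le4h^2/\zeta$. The gradient $\theta-4he_d$ of $f_3$ is then within $O(\zeta)$ of $n$.

For an absolute constant $C$, it follows that

$$|\Delta|\le C\zeta,\qquad\Delta=0\ \text{ if }|Py-\omega|\ge C\zeta,\qquad\langle\Delta,n\rangle\ge0\ \text{ if }|Py-\omega|\ge Ch^2/\zeta. \tag{9}$$

**The height of the response.** Suppose that $\langle\Delta,n\rangle\ge0$ and $t>0$. Outer normals of the sides and the top of $\mathcal B$ have nonnegative inner product with $n$. Hence $\langle\lambda,n\rangle\ge1+2tn_t>1$, contradicting $|\lambda|\le1$. Therefore

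$$\langle\Delta,n\rangle\ge0\quad\Longrightarrow\quad t=0. \tag{10}$$

**The horizontal position.** We claim that

$$|Px-Py|\le2h|\Delta|. \tag{11}$$

This is clear if $x=y$. Otherwise $\lambda=(x-y)/|x-y|$.

If $u_i=b$, then $\lambda_i\le0$, whereas $n_i+\Delta_i+\mathsf m_i\ge b/2-C\zeta>0$ for small $\epsilon$. The case $u_i=-b$ is excluded in the same way. So $\mathsf m_u=0$ and $\lambda_u=n_u+\Delta_u$.

Also $\lambda_t\ge0$. For $t=0$ this follows from $t_0\ge0$, and for $t>0$ it follows from $\lambda_t\ge n_t-C\zeta$.

The map $a\mapsto a/\sqrt{1-|a|^2}$ is $2$-Lipschitz on $|a|\le1/2$, and $n_u/n_t=Py$. Hence $|\lambda_u/\lambda_t-Py|\le2|\Delta|$. Since $u_0-u=(t_0-t)\lambda_u/\lambda_t$,

$$Px-Py=\frac{t_0-t}{1+t_0}\Big(\frac{\lambda_u}{\lambda_t}-Py\Big),$$

and (11) follows.

**Conclusion.** Put $y_0(x)=(Px,0)$. By (11), $|y-y_0(x)|\le2t+2h|\Delta|$. Since $h\zeta\le h^2/\zeta\le\zeta$, statements (9)–(11) give a constant $C'$ with the following properties.

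- If $|Px-\omega|\ge C'\zeta$, then $y=y_0(x)$.
- If $|Px-\omega|\ge C'h^2/\zeta$, then $t=0$ and $|y-y_0(x)|\lesssim h\zeta$.
- In all cases, $|y-y_0(x)|\lesssim h$.

Lemma 4 thus applies with

$$V\lesssim h^2\zeta^{k+2}+h^2(h^2/\zeta)^k=2h^{2+k(k+2)/d}=2h^{d+2-1/d}.$$

This proves the first claim of (d).

**Fixed $C_r$.** Now take $\Omega=\mathcal C$, $\zeta=h$ and any $C_r\ge5L$. The function $g=f_\omega-C_r^{-1}\sum_i\varphi(y_i)$ is convex on $\mathcal B$. Use $C_c=C_r$ and the constraint function

$$y\mapsto\min_{y'\in\mathcal B}\ g(y')+M|y-y'|,$$

shifted to have minimum zero. For large $M$, all responses lie in $\mathcal B$, as in D.3. On $\mathcal B$, the learner's $f$ equals $f_\omega$ up to a constant.

Let $y_0(x)$ minimize $f_0+|x-\cdot|$ over $\mathcal B$, where $f_0=t^2+f_1$. The argument for (10) shows that $y_0(x)$ has height $0$, while $R^{\rm opt}=h$ as before.

We have $0\le f_\omega-f_0\lesssim h^2$ on $\mathcal B$, and $f_\omega(y)=f_0(y)$ unless $|Py-\omega|\lesssim h$. Hence $y_\omega(x)=y_0(x)$ except with probability $\lesssim h^k$. Strong convexity gives $|y_\omega(x)-y_0(x)|\lesssim h$ in all cases. Lemma 4 applies with $V\lesssim h^{d+1}$, which proves the second claim. ∎
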